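\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Tr}{\mathrm{Trunc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Truncation in Robust Classification\\ for Sparse Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating an inner product is a simple defense against an adversary who rewrites a few coordinates of the input. For Gaussian mixtures in $\R^d$ with diagonal covariance, Beliaev, Delgosha, Hassani and Pedarsani showed that truncated linear classifiers tolerate the optimal attack budget up to a factor $O(\log^2 d)$, after an $O(1/\sqrt{\log d})$ relaxation of the target error. We determine the true worst-case factor, including its leading constant. With no relaxation it is $(2/\sqrt\pi+o(1))\sqrt{\log d}$. For correlated noise it is $(2/\sqrt\pi+o(1))\sqrt{V\log d}$, where $V\le d^{1-\Omega(1)}$ bounds the variance inflation factors of the coordinates. For diagonal covariance, a fixed target error and the original relaxation, it is $(\sqrt{2/\pi}+o(1))\sqrt{\log d}$. The main tool is a sharp bound on the number of coordinates that must be changed, with probability one, to shift the mean of a Gaussian vector.
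\end{abstract}

\section{Introduction}

Accurate classifiers can often be fooled by small changes to their inputs \cite{szegedy}, and the standard response is to train on attacked examples \cite{madry}. Sparse attacks form a particularly hard case. The adversary changes only $k$ of the $d$ coordinates, but may change them by any amount. Such attacks succeed in practice \cite{croce}, and they defeat piecewise linear networks for structural reasons \cite{shamir}. Delgosha, Hassani and Pedarsani \cite{dhp21} proposed to discard the $k$ largest and $k$ smallest terms of an inner product. Beliaev, Delgosha, Hassani and Pedarsani \cite{bdhp} combined this \emph{truncation} with optimization of the weights and built it into neural networks.

The theoretical support for the method is Theorem~2 of \cite{bdhp}. It compares the largest budget $k^{\Tr}(\eps)$ that a truncated linear classifier tolerates at error $\eps$ with the largest budget $k^*(\eps)$ that any classifier tolerates. For a Gaussian mixture with diagonal covariance and unit signal-to-noise ratio, its proof gives
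\begin{equation}\label{eq:old}
k^*(\eps-c_1)\le C_\eps\,(\log d)^2\,k^{\Tr}(\eps),\qquad c_1=\frac1{\log d}+\sqrt{\frac2{\log d}} .
\end{equation}
This leaves open whether truncation loses anything at all, whether $c_1$ is needed, and what happens under correlated noise. The bounds of \cite{dhp21} cover general covariances but are shown to match only for diagonal ones. Later work extends the $\sqrt d$ phase transition to i.i.d.\ non-Gaussian noise \cite{dhp22} and proves generalization bounds for truncated classifiers \cite{dhp24}. We know of no published sharpening of \eqref{eq:old}.

In this paper we answer the three questions. We prove a comparison with $c_1=0$ for every covariance, every signal-to-noise ratio and every error level (Theorem~\ref{thm:main}). We then show that its leading term $2\sqrt{V\log d/\pi}$ is attained (Theorem~\ref{thm:sharp}), and we find the best constant in the exact setting of \eqref{eq:old} (Theorem~\ref{thm:fixed}).

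The lower bounds on the optimal error in \cite{dhp21,dhp22} couple the two classes one coordinate at a time. The number of changed coordinates is then random, and the chance of exceeding the budget becomes an additive error. Related approximate simulations of a mean shift by sparse changes appear in robust estimation \cite{ikms}. Theorem~\ref{thm:shift} removes this error: it realizes the shift with probability one, at essentially the expected cost. The use of couplings and mean shifts to bound robust error is due to \cite{bcm,pj}, and Gaussian isoperimetry was applied to robust classification in \cite{dhhr}.

\section{Problem Setup}

The label $y$ is uniform on $\{\pm1\}$ and the input is $x=y\mu+z\in\R^d$. Here $d\ge3$, $\mu\neq0$, and $z\sim\mN(0,\Sigma)$ is independent of $y$, with $\Sigma$ positive definite. For a Borel classifier $\mC$ and an integer budget $k\ge0$, let
\[
\loss(\mC,k)=\P\big(\exists x':\ \|x'-x\|_0\le k,\ \mC(x')\ne y\big),\qquad \loss^*(k)=\inf_{\mC}\loss(\mC,k).
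\]
Write $\Omega=\Sigma^{-1}$ and $\|x\|_\Omega^2=\langle x,\Omega x\rangle$. Three parameters of the problem will appear:
\[
s=\|\mu\|_\Omega,\qquad V=V(\Sigma)=\max_i\Sigma_{ii}\Omega_{ii},\qquad \Lambda=\text{the largest eigenvalue of the correlation matrix}.
\]
The Bayes error without attack is $\bar\Phi(s)$, where $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ are the standard normal density, distribution function and tail. The quantity $\Sigma_{ii}\Omega_{ii}$ is the variance of $z_i$ divided by its conditional variance given the other coordinates, known as the variance inflation factor. We have $V,\Lambda\ge1$, with equality exactly for diagonal $\Sigma$. The setting of \eqref{eq:old} is $s=V=1$.

Logarithms are natural. We write $B_p$ for the unit $\ell_p$ ball, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. We also put $g(t)=\E(t+\xi)^+=\phi(t)+t\Phi(t)$, where $\xi\sim\mN(0,1)$.

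\section{The Truncated Classifier}

\subsection{Truncation}

For $k<d/2$, let $u_1\ge\dots\ge u_d$ be the products $w_ix_i$ in sorted order. Following \cite{dhp21,bdhp}, define
\[
\langle w,x\rangle_k=\sum_{i=k+1}^{d-k}u_i,\qquad \mC_w^{(k)}(x)=\sgn\langle w,x\rangle_k .
\]
As in the proofs of \cite{bdhp}, a score of zero counts as an error, and the truncation level equals the budget. Let $\loss^{\Tr}(k)=\inf_w\loss(\mC_w^{(k)},k)$. For $\bar\Phi(s)\le\eps<1/2$, set
\[
k^{\Tr}(\eps)=\max\{k<d/2:\loss^{\Tr}(k)\le\eps\},\qquad k^*(\eps)=\max\{k:\loss^*(k)\le\eps\}.
\]
Then $k^{\Tr}\le k^*<d$. Budgets are integers and may vanish, so we compare $k^*+1$ with $k^{\Tr}+1$. Accordingly we write $\alpha^*=\log_d(k^*+1)$ and $\alpha^{\Tr}=\log_d(k^{\Tr}+1)$.

\subsection{Choosing the Weights}

An attack on $\mC_w^{(k)}$ amounts to deleting the $2k$ largest products. The score that remains is
\[
f_w(x)=\min_{|S|=2k}\langle w,x_{S^c}\rangle ,
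\]
which is concave and positively homogeneous in $x$. Rescaling coordinates changes none of $s$, $V$, $\Lambda$, $k^*$, $k^{\Tr}$, so suppose that $\Sigma_{ii}=1$ for all $i$. To reach error $\bar\Phi(\rho)$, we take $w$ normal to a hyperplane that separates the compact convex sets
\begin{equation}\label{eq:sets}
\mathcal K=\operatorname{conv}\{x_{S^c}:x\in\mE,\ |S|=2k\}\qquad\text{and}\qquad \mathcal Q_t=2kt\,B_1+g(-t)\,B_\infty .
\end{equation}
Here $\mE=\{x:\|x-\mu\|_\Omega\le\rho\}$, and $t>0$ is a parameter. If the two sets meet, we use a common point to construct an attack on all classifiers.

\section{Theoretical Framework}

We begin with the attack. For $\delta\in\R^d$ and $T\ge0$, define
\[
\cost(\delta)=\sum_{i=1}^d\min\Big\{1,\ |\delta_i|\sqrt{\frac{\Omega_{ii}}{2\pi}}\Big\},\qquad \kappa(T)=T+22\sqrt{(T+2)\log(T+2)} .
\]
Let $P_m=\mN(m,\Sigma)$. Let $A^{+K}$ be the set of points that differ from some point of $A$ in at most $K$ coordinates. If $A$ is Borel, this set is analytic and hence Lebesgue measurable.

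\begin{thm}\label{thm:shift}
Let $K\ge\kappa(\cost(\delta))$ be an integer. For every $m\in\R^d$ and every Borel set $A$,
\begin{equation}\label{eq:shift}
P_{m+\delta}(A)\le P_m(A^{+K}).
\end{equation}
Consequently $\loss^*(K)\ge\bar\Phi(\|\mu-\delta\|_\Omega)$.
\end{thm}

By Strassen's theorem \cite{strassen}, \eqref{eq:shift} says that $P_m$ and $P_{m+\delta}$ have a coupling in which at most $K$ coordinates differ \emph{almost surely}. The constant $1/\sqrt{2\pi}$ is optimal. Indeed, for $\Sigma=I$ and $\delta=(\theta,\dots,\theta)$, every coupling changes at least $d(2\Phi(\theta/2)-1)$ coordinates on average. This is asymptotic to $\kappa(\cost(\delta))$ when $\theta\to0$ and $d\theta\to\infty$. The proof of Theorem~\ref{thm:shift} is in Appendix~\ref{app:shift}.

\subsection{Asymptotic Optimality of Truncation}

Our main bound is non-asymptotic and has the same error level on both sides. It is proved in Appendix~\ref{app:main}.

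\begin{thm}\label{thm:main}
For all $\mu$, $\Sigma$ and $\bar\Phi(s)\le\eps<1/2$,
\[
k^*(\eps)<\kappa\Big(B\cdot\big(k^{\Tr}(\eps)+1\big)\Big),\qquad\text{where}\quad B=2\sqrt{\frac{V\log d}{\pi}}+\sqrt V+\min\big\{2s\sqrt V,\ 13V\Lambda\big\}.
\]
\end{thm}

Since $\kappa(T)/T\to1$ as $T\to\infty$, for $s=1$ this gives
\[
\alpha^*(\eps)\ \ge\ \alpha^{\Tr}(\eps)\ \ge\ \alpha^*(\eps)-\frac{\log\log d+\log(4V/\pi)+o(1)}{2\log d},
\]
uniformly in $\mu$, $\Sigma$ and $\eps$. In the notation of \cite[Theorem~2]{bdhp}, for diagonal $\Sigma$, the shift $c_1$ becomes zero and $c_2\sim2\log\log d/\log d$ shrinks by a factor of four. Moreover $c_2$ no longer depends on $\eps$.

The leading term of $B$ is a ratio of two exchange rates. Against truncation, one corrupted coordinate deletes two products, and is worth $2\sqrt{2\log d}$ units of mean shift in the $\ell_1$ norm. Against every classifier, it is worth at least $\sqrt{2\pi/V}$ units. The next theorem shows that the two rates can be attained together.

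\subsection{Tightness}

\begin{thm}\label{thm:sharp}
Fix $\gamma<1$ and let $1\le V_d\le d^\gamma$. As $d\to\infty$,
\[
\sup\ \frac{k^*(\eps)+1}{k^{\Tr}(\eps)+1}=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt{V_d\log d},
\]
where the supremum is over $(\mu,\Sigma)$ with $s=1$ and $V(\Sigma)\le V_d$, and over $\eps\in(\bar\Phi(1),1/2)$. For diagonal covariances ($V_d=1$), the same holds when $s$ is unrestricted and $\eps\in(\bar\Phi(s),1/2)$.
\end{thm}

In particular, for $s=1$, the gap $\alpha^*-\alpha^{\Tr}$ vanishes uniformly on the class $\{V(\Sigma)\le V_d\}$ if and only if $V_d=d^{o(1)}$. The examples behind Theorem~\ref{thm:sharp} have $\eps\to1/2$. The loss also persists at every fixed $\eps$, and a vanishing relaxation does not change its order.

\begin{thm}\label{thm:fixed}
Fix $\eps\in(\bar\Phi(1),1/2)$, and let $c_1=c_1(d)\to0$ with $c_1\ge1/\log d$. As $d\to\infty$,
\[
\sup\ \frac{k^*(\eps-c_1)+1}{k^{\Tr}(\eps)+1}=\Big(\sqrt{\frac2\pi}+o(1)\Big)\sqrt{\log d},
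\]
where the supremum is over $(\mu,\Sigma)$ with $\Sigma$ diagonal and $s=1$.
\end{thm}

This covers the value of $c_1$ in \eqref{eq:old}, so it is the optimal form of that inequality. Both theorems are proved in Appendix~\ref{app:sharp}. We leave two points open. For fixed $\eps$ and $c_1=0$, our results place the diagonal constant between $\sqrt{2/\pi}$ and $2/\sqrt\pi$ without identifying it. We also do not know whether the term $V\Lambda$ is needed when $s$ is large.

\appendix

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

We move the mean continuously from $m$ to $m+\delta$ and follow the law of the Hamming distance to $A$. We show that its quantiles move at speed essentially at most one, using a moving weight as in energy estimates for finite speed of propagation. We need two lemmas, which are proved at the end of the section. Let
\[
M(a,b)=\int_0^1a^{1-u}b^u\,du=\frac{a-b}{\log a-\log b},\qquad M(a,a)=a,
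\]
be the logarithmic mean of $a,b>0$.

\begin{lem}\label{lem:line}
If $\xi\sim\mN(0,1)$, $E$ is any event, and $a,b>0$, then
\[
\sqrt{2\pi}\,M(a,b)\,\big|\E[\xi\mathbf 1_E]\big|\le a\,\P(E)+b\,\P(E^c).
\]
\end{lem}

\begin{lem}\label{lem:kernel}
Let $0<\eta\le1$ and $\psi(r)=\exp(-\cosh\eta r)$. Then $\int_r^{r+1}\psi\le e^{2\eta}M(\psi(r),\psi(r+1))$ for every $r\in\R$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
By inner regularity we may take $A$ compact and nonempty. Let $I$ be the set of coordinates at which the minimum in $\cost(\delta)$ equals $1$. We have
\[
P_{m+\delta}(A)=P_{m+\delta-\delta_I}(A-\delta_I),\qquad (A-\delta_I)^{+(K-|I|)}\subseteq A^{+K},
\]
and $K-|I|\ge\kappa(\cost(\delta-\delta_I))$. So we may assume that $I$ is empty and that
\[
T:=\cost(\delta)=\sum_i|\delta_i|\sqrt{\Omega_{ii}/2\pi}>0.
\]
Then $\delta/T=\sum_i\lambda_iv_i$ for a probability vector $\lambda$, where $v_i=\pm\sqrt{2\pi/\Omega_{ii}}\,e_i$ and $e_i$ is the $i$th basis vector. For $t\in[0,T]$, let $m_t=m+t\delta/T$ and $Q_t=P_{m_t}$. Define
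\[
h(x)=\min_{a\in A}\|x-a\|_0,\qquad F_j(t)=Q_t(h\le j),\qquad p_j(t)=Q_t(h=j).
\]
The sets $\{h\le j\}$ are closed and each $F_j$ is smooth. We must show that $F_0(T)\le F_K(0)$.

\medskip\noindent\underline{Step 1: comparing two times.}
Let $t,t'\in[0,T]$ and $\tau=t-t'$. By convexity of the exponential and $\|v_i\|_\Omega^2=2\pi$,
\[
\frac{dQ_t}{dQ_{t'}}(x)\le\sum_i\lambda_i\,e^{\tau\langle v_i,\Omega(x-m_{t'})\rangle}
=e^{\pi\tau^2}\sum_i\lambda_i\frac{dP_{m_{t'}+\tau v_i}}{dQ_{t'}}(x).
\]
Translation by $\tau v_i$ changes $h$ by at most one. Hence
\begin{equation}\label{eq:times}
Q_t(j\le h\le j+1)\le e^{\pi T^2}\,Q_{t'}(j-1\le h\le j+2).
\end{equation}

\medskip\noindent\underline{Step 2: the flux between levels.}
Let $\xi_i=\langle v_i,\Omega(x-m_t)\rangle/\sqrt{2\pi}$. Under $Q_t$, this is a standard normal variable. It is independent of $(x_l)_{l\ne i}$, because $\Omega x$ and $x$ have cross-covariance equal to the identity. Let $h_i(x)$ be the minimum of $h$ on the line $x+\R e_i$. It is a Borel function of $(x_l)_{l\neq i}$, and $h-h_i\in\{0,1\}$. On $\{h_i\ne j\}$ we have $\one{h\le j}=\one{h_i<j}$, which does not depend on $x_i$. Differentiating the density gives
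\[
F_j'(t)=\sqrt{2\pi}\sum_i\lambda_i\,\E_{Q_t}\big[\xi_i\one{h\le j}\big]
=\sqrt{2\pi}\sum_i\lambda_i\,\E_{Q_t}\big[\xi_i\one{h_i=j,\ h=j}\big].
\]
Let $(a_j)$ be positive numbers. Lemma~\ref{lem:line}, applied conditionally on $\{h_i=j\}$, yields
\[
M(a_j,a_{j+1})|F_j'|\le\sum_i\lambda_i\E_{Q_t}\big[a_h\one{h_i=j}\big].
\]
For each $i$, the events $\{h_i=j\}$ are disjoint. Summing over $j$ therefore gives
\begin{equation}\label{eq:flux}
\sum_{j=j_0}^{j_1}M(a_j,a_{j+1})\,|F_j'(t)|\le\sum_{j=j_0}^{j_1+1}a_j\,p_j(t).
\end{equation}
In particular $|F_j'|\le p_j+p_{j+1}$. Together with \eqref{eq:times}, this shows that for all $t,t'\in[0,T]$,
\begin{equation}\label{eq:osc}
|F_j(t)-F_j(t')|\le Te^{\pi T^2}\big(F_{j+2}(t')-F_{j-2}(t')\big).
\end{equation}

\medskip\noindent\underline{Step 3: a moving weight.}
Suppose that $F_0(T)>q>F_K(0)$ for some $q$, and put $u_j(t)=F_j(t)-q$. Then $u_j$ is nondecreasing in $j$, and $u_j(0)<0<u_j(T)$ for $0\le j\le K$. Set
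\[
\ell=\sqrt{(T+2)\log(T+2)},\qquad \eta=\frac{\ell}{T+2}\le1,\qquad c=e^{2\eta}\le1+7\eta,\qquad R=4+\lceil3\ell\rceil .
\]
Since $\ell>10/9$, we have $cT+2R\le T+13\ell+10\le K$. So the point $r_t=R+c(T-t)$ stays in $[R,K-R]$. With $\psi$ from Lemma~\ref{lem:kernel}, define
\[
a_j(t)=\psi(j-r_t),\qquad W_j(t)=\int_j^{j+1}\psi(r-r_t)\,dr,\qquad J(t)=\sum_{j=3}^{K-3}W_j(t)\,u_j(t).
\]
We have $W_j'=c(a_{j+1}-a_j)$, and Lemma~\ref{lem:kernel} gives $W_j\le cM(a_j,a_{j+1})$. By \eqref{eq:flux} and $p_j=u_j-u_{j-1}$,
\[
J'\le c\sum_{j=3}^{K-2}a_j(u_j-u_{j-1})+c\sum_{j=3}^{K-3}(a_{j+1}-a_j)u_j
=c\,\big(a_{K-2}u_{K-2}-a_3u_2\big).
\]
Both $a_3$ and $a_{K-2}$ are at most $\psi(R-3)$. Applying \eqref{eq:osc} with $t'=0$ and with $t'=T$, we get
\begin{align*}
u_{K-2}(t)&\le u_{K-2}(t)-u_{K-2}(0)\le Te^{\pi T^2}\big(u_K(0)-u_{K-4}(0)\big)\le Te^{\pi T^2}|u_{K-4}(0)|,\\
-u_2(t)&\le u_2(T)-u_2(t)\le Te^{\pi T^2}\big(u_4(T)-u_0(T)\big)\le Te^{\pi T^2}u_4(T).
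\end{align*}
Let $D=u_4(T)+|u_{K-4}(0)|>0$. Integrating in $t$ and using $c\le e^2$, we obtain
\[
J(T)-J(0)\le e^2\,T^2e^{\pi T^2}\,\psi(R-3)\,D.
\]
On the other hand, every term of $J(T)$ and of $-J(0)$ is positive. The term $j=\lfloor r_t\rfloor$ has $4\le j\le K-4$ and $W_j\ge\psi(1)\ge e^{-2}$. Therefore $J(T)-J(0)\ge e^{-2}D$, and so
\[
1\le e^4\,T^2e^{\pi T^2}\,\psi(R-3).
\]
But $\eta(R-3)\ge3\log(T+2)$ and $(T+2)^3\ge8+8T^2$, which give $\psi(R-3)\le e^{-4-4T^2}$. Since $T^2e^{\pi T^2}<e^{4T^2}$, this is a contradiction. Thus \eqref{eq:shift} holds.

\medskip
Finally, given a classifier $\mC$, let $A_\pm=\{\mC\ne\pm1\}$. Applying \eqref{eq:shift} with the shifts $\mp\delta$ gives
\[
\loss(\mC,K)=\tfrac12P_\mu(A_+^{+K})+\tfrac12P_{-\mu}(A_-^{+K})\ge\tfrac12P_{\mu-\delta}(A_+)+\tfrac12P_{-\mu+\delta}(A_-).
\]
The right side is at least the Bayes error $\bar\Phi(\|\mu-\delta\|_\Omega)$ of the shifted mixture.
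\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
We first show that
\begin{equation}\label{eq:g}
g(t)\ge e^{\sqrt{2\pi}\,t}\,g(-t)\qquad(t\ge0).
\end{equation}
Let $U$ have the Rayleigh density $\varrho(u)=ue^{-u^2/2}\one{u>0}$, whose mean is $\bar u=\sqrt{\pi/2}$. Then $g(t)=\phi(t)\E e^{tU}$, so \eqref{eq:g} says that $\E\sinh(t(U-\bar u))\ge0$.

We use the classical single-crossing argument. For $x>0$, let $\Delta(x)=\varrho(\bar u+x)-\varrho(\bar u-x)$. It is positive for $x\ge\bar u$. On $(0,\bar u)$ it has the sign of
\[
\log\frac{\bar u+x}{\bar u-x}-2\bar ux,
\]
a convex function that vanishes at $0$. Also $\int_0^\infty x\Delta(x)\,dx=\E(U-\bar u)=0$. Hence there is $x_0>0$ with $\Delta\le0$ on $(0,x_0)$ and $\Delta\ge0$ on $(x_0,\infty)$. As $\sinh(tx)/x$ is nondecreasing,
\[
\E\sinh(t(U-\bar u))=\int_0^\infty\Big(\frac{\sinh tx}{x}-\frac{\sinh tx_0}{x_0}\Big)x\Delta(x)\,dx\ge0 .
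\]

Now consider the lemma. By continuity, and by exchanging $E$ with $E^c$, we may assume $a>b$. Replacing $\xi$ by $-\xi$ if needed, we may assume $\E[\xi\mathbf1_E]\ge0$. Put $W=a\mathbf1_E+b\mathbf1_{E^c}$ and $t=\log(a/b)/\sqrt{2\pi}$. By \eqref{eq:g},
\[
\E[(\xi-t)W]\le a\,\E(\xi-t)^+-b\,\E(t-\xi)^+=a\,g(-t)-b\,g(t)\le0.
\]
So $(a-b)\E[\xi\mathbf1_E]=\E[\xi W]\le t\,\E W$. Dividing by $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $\Theta(r)=\cosh\eta r$. If $[r,r+1]\subseteq[-2/\eta,2/\eta]$, then $\Theta''\le4\eta^2$ on this interval, so $\Theta$ lies at most $\eta^2/2$ below its chord. The integral of $\exp(-\text{chord})$ is $M(\psi(r),\psi(r+1))$, and the claim follows.

Otherwise, by symmetry, we may assume $r\ge2/\eta-1\ge1/\eta$. On $[r,r+1]$ the function $\Theta'$ is positive and increasing, and $(\log\Theta')'\le\eta\coth1\le2\eta$. Therefore
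\[
\int_r^{r+1}\psi\le\frac{\psi(r)-\psi(r+1)}{\Theta'(r)}=M(\psi(r),\psi(r+1))\,\frac{\Theta(r+1)-\Theta(r)}{\Theta'(r)}\le e^{2\eta}M(\psi(r),\psi(r+1)).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this section $\Sigma_{ii}=1$ for all $i$. Then
\[
\|x\|_\infty\le\|x\|_\Omega,\qquad \|x\|_2^2\le\Lambda\|x\|_\Omega^2,\qquad \cost(x)\le\min\big\{\|x\|_0,\ \sqrt{V/2\pi}\,\|x\|_1\big\},
\]
and $\cost$ is subadditive. We state three lemmas, deduce the theorem, and then prove the lemmas. The first is essentially the formula of \cite{dhp24} for the range of a truncated sum. We include a proof in order to cover zero weights.

\begin{lem}\label{lem:margin}
For $k<d/2$ we have $\loss(\mC_w^{(k)},k)=\P(f_w(\mu+z)\le0)$. Moreover, $f_w(x)\le0$ whenever $\langle w,x_{S^c}\rangle\le0$ for some $S$ with $|S|\le2k$.
\end{lem}

\begin{lem}\label{lem:sep}
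Let $1\le k<d/2$ and $\rho,t>0$. If the sets $\mathcal K$ and $\mathcal Q_t$ in \eqref{eq:sets} are disjoint, then $\loss^{\Tr}(k)\le\bar\Phi(\rho)$.
\end{lem}

\begin{lem}\label{lem:cheap}
Let $1\le k<d/2$ and $0<\rho\le s$. For every $\chi\in\mathcal K$ there is $\delta\in\mE$ with
\[
\cost(\delta)\le\sqrt{V/2\pi}\,\|\chi\|_1+k\min\{2s\sqrt V,\ 13V\Lambda\}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=k^{\Tr}(\eps)+1$. If $k\ge d/2$, then $k^*(\eps)<d\le2k\le Bk$ and we are done. Otherwise $\loss^{\Tr}(k)>\eps$, so we can choose $\rho\in(0,s)$ with $\eps<\bar\Phi(\rho)<\loss^{\Tr}(k)$.

Take $t=\sqrt{2\log d}$, so that $g(-t)\le\phi(t)\le1/d$. By Lemma~\ref{lem:sep} there is a point $\chi\in\mathcal K\cap\mathcal Q_t$, and it satisfies $\|\chi\|_1\le2k\sqrt{2\log d}+1$. Lemma~\ref{lem:cheap} gives $\delta$ with $\|\mu-\delta\|_\Omega\le\rho$ and $\cost(\delta)\le Bk$. By Theorem~\ref{thm:shift}, $\loss^*(K)\ge\bar\Phi(\rho)>\eps$ for every integer $K\ge\kappa(Bk)$. Hence $k^*(\eps)<\kappa(Bk)$.
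\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
By symmetry, take $y=1$. Let $u$ and $u'$ be the sorted products for $x$ and $x'$, where $\|x-x'\|_0\le k$. Then $u_i'\ge u_{i+k}$, so
\[
\langle w,x'\rangle_k\ge\sum_{i>2k}u_i=f_w(x).
\]
Conversely, suppose that $f_w(x)\le0$. If at least $k$ products are positive, the $k$ largest have nonzero weights. The adversary can replace them by $u_d$, which makes the score equal to $f_w(x)$. If fewer than $k$ products are positive, it can set these to zero, which makes the score nonpositive. This proves the formula. The last claim holds because the average of the $j$ smallest products is nondecreasing in $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We use two published facts about $z\sim\mN(0,\Sigma)$.
\begin{itemize}
\item If $f:\R^d\to\R$ is concave and $f(z)$ is integrable, then $\P(f(z)\ge\E f(z))\ge1/2$ \cite{kwapien}.
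\item If $G$ is closed and $\P(z\in G)\ge1/2$, then $\P(z\in G+\{v:\|v\|_\Omega\le\rho\})\ge\Phi(\rho)$. This is the Gaussian isoperimetric inequality \cite{borell,st}.
\end{itemize}
Strict separation of $\mathcal K$ from $\mathcal Q_t$ gives a vector $w$ with
\[
\min_{x\in\mE}f_w(x)>\Gamma:=2kt\|w\|_\infty+g(-t)\|w\|_1 .
\]
For every $S$ of size $2k$ we have $\langle w,z_S\rangle\le2kt\|w\|_\infty+\sum_i(w_iz_i-t|w_i|)^+$. The right side does not depend on $S$ and has mean $\Gamma$, so $\E f_w(z)\ge-\Gamma$. By the two facts, with probability at least $\Phi(\rho)$ we can write $z=a+v$ with $f_w(a)\ge-\Gamma$ and $\|v\|_\Omega\le\rho$. A minimum of linear functions is superadditive, so on this event
\[
f_w(\mu+z)\ge f_w(\mu+v)+f_w(a)>0 .
\]
Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Write $\chi=\E X_{S^c}$, where $(X,S)$ is a finitely supported random pair with $X\in\mE$ and $|S|=2k$. Let $\bar x=\E X\in\mE$. We give one construction for each term of the minimum.

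First, $\|X\|_\infty\le s+\rho\le2s$. Hence
\begin{equation}\label{eq:xbar}
\|\bar x-\chi\|_1=\|\E X_S\|_1\le4ks ,
\end{equation}
and $\delta=\bar x$ has cost at most $\sqrt{V/2\pi}\,\|\chi\|_1+2ks\sqrt V$.

Second, put $p_i=\P(i\in S)$, $v=\E(X-\bar x)_S$ and $\sigma^2=\E\|X-\bar x\|_\Omega^2$. Then $\sum_ip_i=2k$, and
\[
(1-p_i)\bar x_i=\chi_i+v_i,\qquad \|\bar x-\mu\|_\Omega^2+\sigma^2\le\rho^2,\qquad \|v\|_1\le\sqrt{2k}\,\E\|X-\bar x\|_2\le\sqrt{2k\Lambda}\,\sigma .
\]
Decompose $\bar x=a+b$ as follows. If $p_i\le1/2$, let $a_i=\chi_i/(1-p_i)$ and $b_i=v_i/(1-p_i)$. If $p_i>1/2$, let $a_i=\bar x_i$ and $b_i=0$. For $u\ge0$ and $0\le p<1$ we have $\min\{1,u/(1-p)\}\le u+p$. So in both cases coordinate $i$ of $a$ costs at most $\sqrt{V/2\pi}\,|\chi_i|+2p_i$. Thus
\[
\cost(a)\le\sqrt{V/2\pi}\,\|\chi\|_1+4k,\qquad \|b\|_1^2\le8k\Lambda\sigma^2 .
\]
We make $b$ sparse by Maurey's empirical method \cite{pisier}. Let $\hat b$ be the average of $n=\lceil8kV\Lambda\rceil$ independent vectors, each equal to $\|b\|_1\sgn(b_i)e_i$ with probability $|b_i|/\|b\|_1$. If $b=0$, take $\hat b=0$. Then $\E\hat b=b$ and $\E\|\hat b-b\|_\Omega^2\le V\|b\|_1^2/n\le\sigma^2$. It follows that
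\[
\E\|a+\hat b-\mu\|_\Omega^2\le\|\bar x-\mu\|_\Omega^2+\sigma^2\le\rho^2 .
\]
Some realization $\delta=a+\hat b$ therefore lies in $\mE$. Its cost is at most $\cost(a)+n$, and $4k+n\le13kV\Lambda$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:fixed}}\label{app:sharp}

Both lower bounds use one attack, which works against every weight vector. Theorem~\ref{thm:sharp} also needs a statistic that resists corruption and ignores noise shared by a group of coordinates. We state these as lemmas and prove them at the end.

\begin{lem}\label{lem:attack}
Fix $\beta\in(0,1)$, $\eta>0$ and an integer $b\ge1$, and let $n\to\infty$. Let $A$ be a set of $n$ coordinates on which $\Sigma_{ii}=1$ and $|\mu_i|=\theta=n^{\beta-1+o(1)}$. Suppose that $(z_i)_{i\in A}$ splits into independent groups of size $b$. Put
\[
k_n=\Big\lceil\frac{(1+\eta)\,\theta n}{2\sqrt{2(1-\beta)\log n}}\Big\rceil .
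\]
For all large $n$ and every $w$ with $\|w_A\|_2\le1$, the following holds with probability at least $1-1/n$. There is $S\subseteq A$ with $|S|\le2k_n-b$ and
\[
\langle w,(\mu+z)_S\rangle\ge\langle w,\mu_A\rangle-\frac{2\theta\sqrt n}{\log n}.
\]
\end{lem}

\begin{lem}\label{lem:stat}
For every $\eta\in(0,1)$ there are an even integer $b$, a vector $\omega\in\{\pm1\}^b$ with zero sum, and a bounded odd Borel function $H:\R^b\to\R$ with these properties.
\begin{enumerate}
\item[(i)] Changing one coordinate changes $H$ by at most $1$.
\item[(ii)] Adding the same constant to all coordinates does not change $H$.
\item[(iii)] For $Z\sim\mN(0,I_b)$, the derivative of $\tau\mapsto\E H(\tau\omega+Z)$ at $0$ is at least $(1-\eta)b/\sqrt{2\pi}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:main}. The lower-order part of $B$ is at most $3\sqrt V$ when $s=1$, and at most $14$ when $\Sigma$ is diagonal.

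For the lower bound, fix $\eta\in(0,1/3)$ and $0<\beta<(1-\gamma)/2$, and take $b,\omega,H$ from Lemma~\ref{lem:stat}. Let $n$ be the largest multiple of $b$ below $d$, and let $\theta=n^{\beta-1}$. Divide $A=\{1,\dots,n\}$ into independent groups of size $b$. Given $y$, each group has
\[
\text{mean }\ y\theta\omega\qquad\text{and covariance }\ V_d^{-1}I_b+(1-V_d^{-1})\mathbf 1\mathbf 1^{\top}.
\]
The remaining $d-n\le b$ coordinates have independent noise of variance $1$. As $\Sigma\succeq V_d^{-1}I$ and $\Sigma_{ii}=1$, we have $V(\Sigma)\le V_d$. Since $\omega$ is orthogonal to $\mathbf 1$,
\[
\zeta:=\|\mu_A\|_\Omega=\theta\sqrt{V_d\,n},\qquad\text{and so}\qquad \zeta\to0,\quad\zeta\sqrt n\to\infty .
\]
Choose the means of the remaining coordinates so that $s=1$.

\medskip\noindent\underline{Truncated classifiers.}
Let $k_n\le k<d/2$. If $w_A=0$, deleting $A^c$ leaves a zero score, so the error is $1$ by Lemma~\ref{lem:margin}. Otherwise scale $w$ so that $\|w_A\|_2=1$, and delete $S\cup A^c$, with $S$ from Lemma~\ref{lem:attack}. With probability at least $1-1/n$, at most $2k$ products are deleted and the rest sum to at most $\langle w,z_A\rangle+2\theta\sqrt n/\log n$. The centered Gaussian $\langle w,z_A\rangle$ has variance at least $1/V_d$. By Lemma~\ref{lem:margin},
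\[
\loss^{\Tr}(k)\ge\bar\Phi\Big(\frac{2\zeta}{\log n}\Big)-\frac1n=\frac12-o(\zeta).
\]

\medskip\noindent\underline{A better classifier.}
Let $\tau=\theta\sqrt{V_d}$, which tends to $0$, and let $K=\lfloor(1-3\eta)\tau n/\sqrt{2\pi}\rfloor$. Classify by the sign of
\[
U(x)=\sum_jH\big(\sqrt{V_d}\,x^{(j)}\big),
\]
where $x^{(j)}$ is the $j$th group. By (i), the adversary changes $U$ by at most $K$. By (ii), given $y=1$ the $n/b$ terms are independent copies of $H(\tau\omega+Z)$. By (iii) and oddness, their mean is at least $(1-2\eta)\tau b/\sqrt{2\pi}$ for large $n$. They are bounded, and their variance tends to $\operatorname{Var}H(Z)$, which is positive by (iii). Since $\tau\sqrt n=\zeta$, the Berry--Esseen theorem gives constants $c,c'>0$ such that, for large $n$,
\[
\loss^*(K)\le\P(U\le K\mid y=1)\le\bar\Phi(c\zeta)+O(n^{-1/2})\le\tfrac12-c'\zeta .
\]

At $\eps=1/2-c'\zeta$ we thus have $k^*(\eps)\ge K$ and $k^{\Tr}(\eps)+1\le k_n$. Moreover,
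\[
\frac K{k_n}\sim\frac{1-3\eta}{1+\eta}\cdot2\sqrt{\frac{(1-\beta)V_d\log d}{\pi}} .
\]
Letting $\eta$ and $\beta$ tend to zero completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By rescaling, assume $\Sigma=I$.

\medskip\noindent\underline{Upper bound.}
Let $k=k^{\Tr}(\eps)+1$. If $k\ge d/2$, the ratio is at most $2$. Otherwise choose $\rho$ as in the proof of Theorem~\ref{thm:main}, but take $t=\sqrt{\log d}$. Then $g(-t)\le\phi(t)/t^2\le1/(\sqrt d\log d)$. By Lemma~\ref{lem:sep}, $\mathcal K$ contains a point $\chi=\chi'+\chi''$ with $\|\chi'\|_1\le2kt$ and $\|\chi''\|_2\le1/\log d$. With $\bar x\in\mE$ as in \eqref{eq:xbar}, set $\delta=\bar x-\chi''$. Then
\[
\|\delta\|_1\le2kt+4k,\qquad \|\mu-\delta\|_2\le\rho+\frac1{\log d} .
\]
Since $\bar\Phi(\rho+1/\log d)>\eps-c_1$, Theorem~\ref{thm:shift} gives
\[
k^*(\eps-c_1)<\kappa\Big(k\big(\sqrt{(2/\pi)\log d}+2\big)\Big),
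\]
which is the required bound.

\medskip\noindent\underline{Lower bound.}
Now let $\rho=\bar\Phi^{-1}(\eps)\in(0,1)$ and fix $\eta\in(0,1)$. By continuity there are $a_1,a_2>0$ with $a_1^2+a_2^2=1$ and
\[
a_2<\rho<\sqrt{a_2^2+a_3^2},\qquad\text{where }a_3=\eta a_1\sqrt{2/\pi}.
\]
Let $A$ be a set of $n=\lfloor d/\log^2d\rfloor$ coordinates. Put $\mu_i=a_1/\sqrt n$ on $A$ and $\mu_i=a_2/\sqrt{d-n}$ elsewhere.

Apply Lemma~\ref{lem:attack} with $\beta=1/2$ and $b=1$ to a unit vector $w$. With probability at least $1-1/n$, the products outside $S$ sum to at most $\langle w,z\rangle+a_2+2/\log n$. By Lemma~\ref{lem:margin}, for large $d$ and every $k_n\le k<d/2$,
\[
\loss^{\Tr}(k)\ge\bar\Phi\Big(a_2+\frac2{\log n}\Big)-\frac1n>\eps .
\]
Hence $k^{\Tr}(\eps)+1\le k_n\sim(1+\eta)a_1\sqrt n/(2\sqrt{\log d})$.

Next let $K=\lfloor(1-\eta)a_1\sqrt{n/2\pi}\rfloor$, and classify by the sign of $a_3U_1+a_2U_2$, where
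\[
U_1=\frac1{\sqrt n}\sum_{i\in A}\sgn(x_i),\qquad U_2=\frac1{\sqrt{d-n}}\sum_{i\notin A}\operatorname{clip}(x_i),
\]
and $\operatorname{clip}$ projects onto $[-2\sqrt{\log d},2\sqrt{\log d}]$. With probability tending to one, no clean coordinate is clipped. So, given $y=1$, the pair $(U_1,U_2)$ converges in law to $\mN((a_1\sqrt{2/\pi},a_2),I_2)$. The adversary changes $U_1$ by at most $2K/\sqrt n\le(1-\eta)a_1\sqrt{2/\pi}$. It changes $U_2$ by at most $4K\sqrt{\log d/(d-n)}=o(1)$. The robust error is therefore at most $\bar\Phi(\sqrt{a_2^2+a_3^2})+o(1)$, which is below $\eps-c_1$ for large $d$. Thus $k^*(\eps-c_1)\ge K$, and
\[
\frac K{k_n}\sim\frac{1-\eta}{1+\eta}\sqrt{\frac{2\log d}\pi}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Choose $t\ge2$ with $(t-1)\bar\Phi(t)=\theta$, and let $p=\bar\Phi(t)$. Then $t\sim\sqrt{2(1-\beta)\log n}$, so
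\[
np=n^{\beta+o(1)},\qquad 2k_n-b=(1+\eta+o(1))np.
\]
Let $\epsilon_i\in\{\pm1\}$ satisfy $\epsilon_iw_i=|w_i|$, and define
\[
S=\{i\in A:\epsilon_iz_i>t\},\qquad \bar w_i=\min\Big\{|w_i|,\frac{\log n}{\sqrt n}\Big\},\qquad Y=(t-1)\sum_{i\in S}\bar w_i .
\]
Since $\theta\le1$, we have $\langle w,(\mu+z)_S\rangle\ge Y$. Since $|w_i|-\bar w_i\le w_i^2\sqrt n/\log n$, we have
\[
\E Y=\theta\sum_{i\in A}\bar w_i\ge\langle w,\mu_A\rangle-\frac{\theta\sqrt n}{\log n}.
\]
Both $|S|$ and $Y\sqrt n/((t-1)\log n)$ are sums of independent group contributions in $[0,b]$. Each has mean at most $np$, and hence variance at most $bnp$. By Bernstein's inequality, both lie within $np/\log^2n$ of their means, except with probability $\exp(-n^{\beta+o(1)})\le1/n$, uniformly in $w$. On that event $|S|\le2k_n-b$ and $Y\ge\E Y-\theta\sqrt n/\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Let $\omega$ have $b/2$ entries of each sign. Consider the one-sided two-sample Kolmogorov--Smirnov statistic
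\[
H_0(x)=\max_{c\in\R}\sum_{i=1}^b\omega_i\one{x_i>c}.
\]
It is bounded and satisfies (i) and (ii). The function $G(\tau)=\E H_0(\tau\omega+Z)$ is smooth. Taking $c=0$ shows that $G(\tau)\ge b(\Phi(\tau)-1/2)$. By the Glivenko--Cantelli theorem, $G(0)=o(b)$ as $b\to\infty$.

Fix $\tau_1>0$ with $\Phi(\tau_1)-1/2\ge(1-\eta/2)\tau_1/\sqrt{2\pi}$. For large $b$, the mean value theorem then gives $\tau_0\in(0,\tau_1)$ with $G'(\tau_0)\ge(1-\eta)b/\sqrt{2\pi}$. Define
\[
H(x)=\tfrac12\big(H_0(\tau_0\omega+x)-H_0(\tau_0\omega-x)\big).
\]
This function is odd and satisfies (i) and (ii). Finally, $\E H(\tau\omega+Z)=\frac12\big(G(\tau_0+\tau)-G(\tau_0-\tau)\big)$, which gives (iii).
\end{proof}

\end{document}
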